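# A SPECTRUM OF CONVERGENCE RATES FOR THE KNOWLEDGE GRADIENT POLICY IN LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the objective coefficients of a linear program (LP) are learned from $N$ measurements chosen by the knowledge gradient policy of Ryzhov and Powell, with Gaussian noise and a nondegenerate, possibly correlated, Gaussian prior. We fix the true objective and ask how fast the probability of implementing a suboptimal solution vanishes. For every polytope with at least two vertices and every true objective with a unique maximizer, we prove that this probability is $\exp(-\Theta(N^{\alpha}))$ with $\alpha=1/(3-2^{1-r})$. Here $r\in\{0,1,\dots,\infty\}$ is the greatest length of a chain of faces obtained by repeatedly reoptimizing over subsets of the variables. Thus $\alpha$ is one of the numbers $1,\frac12,\frac25,\frac4{11},\dots$ or their limit $\frac13$, and it does not depend on the prior or the noise variances. We construct an LP for each of these values and determine exactly which values occur in each dimension.

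**Key words.** optimal learning, knowledge gradient, linear programming, large deviations, degeneracy

**AMS subject classifications.** 90C05, 90C15, 62L05, 60F10

## 1. Introduction

Let $\mathcal A\subset\mathbb R^M$ be a polytope, and let

$$V(c)=\max_{x\in\mathcal A}c^Tx \tag{1.1}$$

be the value of the linear program (LP) with objective $c$. The true objective $\theta$ is unknown. A decision-maker with a Gaussian prior makes $N$ noisy measurements of individual coefficients, and then implements a solution that is optimal for the posterior mean. Ryzhov and Powell [15] introduced this problem and derived its knowledge gradient (KG) policy, which maximizes the expected one-step gain in the estimated value of (1.1). They proved that the opportunity cost of this policy, averaged over the prior, tends to zero.

We ask how far that guarantee can be strengthened when $\theta$ is held fixed. Equal allocation errs with probability exponentially small in $N$, so one might expect the same of KG. The answer depends on ties between *suboptimal* vertices and on the geometry around them. Ties have probability zero under the prior, but they can easily arise when the true costs are small integers, as in the equal-prior experiments of [15].

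As an example, take $\theta=(0,0,1)$ and let $\mathcal A$ be the tetrahedron with vertices

$$(1,1,0),\qquad(-1,-1,0),\qquad(2,-2,1),\qquad(3,-3,-1).\tag{1.2}$$

The third vertex is optimal, and the first two are tied. We will see that KG errs with probability $\exp(-\Theta(\sqrt N))$. Informally, an error is produced by three rare events, whose negative log-probabilities we call costs.

1. *The tie stays unresolved.* KG spends almost its whole budget comparing the first two vertices. Keeping their estimated difference within $L/N$ costs about $N/L^2$.
2. *The tied edge appears optimal.* This requires the estimates to satisfy $c_2-c_1\approx\eta>0$, which costs about $N\eta^2$.
3. *The third coefficient is misjudged.* Its estimate must lie in an interval around zero of length about $\eta$. So narrow an interval attracts about $L/\eta$ measurements, and making them misleading costs about $L/\eta$.

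The smallest total cost has order $\sqrt N$. In higher dimensions the mechanism can be nested, and each additional layer changes the exponent.

The KG approach originates in ranking and selection [8, 4, 5], and its consistency is treated in [3]. In that setting, Ryzhov [14] found its limiting sampling ratios, which are inversely proportional to the relevant gaps. Proposition 3.2 below is a polyhedral, finite-time form of this principle. Wang and Powell [17] give Bayesian guarantees under a submodularity assumption. Li and Gao [12] give exponential error bounds for ranking and selection. As they point out, these apply only after a random time, so they do not determine the error probability at a fixed budget. Prior-averaged rates for selection are studied in [11], and fixed-confidence learning of LPs in [19].

Static allocations with positive proportions converge exponentially [6], but adaptive ones need not, as Wu and Zhou [18] showed for optimal computing budget allocation with estimated variances. The work closest to ours is that of Komiyama [10], who proved that the Bayes-optimal policy can have polynomially large error on a three-armed problem. The idea of using a suboptimal tie to divert measurements from an underestimated coefficient comes from that paper. Balancing the cost of confining a random walk against the width of the confinement is also classical [2, 13]. Our chain of faces is reminiscent of facial reduction [1], and our repeated square roots of the error bounds of Sturm [16], although here the square roots come from sampling error. To our knowledge, the intermediate exponents found below have no counterpart in the optimal learning literature. They cannot occur in ranking and selection.

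Our contributions are as follows. (1) In section 3 we associate each KG decision with an edge of $\mathcal A$, for any nondegenerate Gaussian prior. (2) In section 4 we define the *depth* $r$ of an LP. When the optimum is unique, we prove upper and lower bounds of the form $\exp(-\Theta(N^{1/(3-2^{1-r})}))$ on the error probability. Without uniqueness, we prove the upper bound $\exp(-\Omega(N^{1/3}))$. (3) In section 5 we construct LPs of every depth, and show that $2r+1$ is the smallest dimension in which a finite depth $r$ occurs.

## 2. Mathematical model

We assume that $\mathcal A$ has at least two vertices. It need not be full-dimensional. For a vertex $x$, let
$$W(x)=\{x-y: y\text{ is a vertex adjacent to }x\},\qquad W=\bigcup_xW(x).$$
The set $x-\mathcal A$ lies in the cone generated by $W(x)$. Hence $x$ is optimal for $c$ if and only if $c$ belongs to
$$\mathcal C(x)=\{c: c^Tw\ge0\text{ for all }w\in W(x)\},$$
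and $x$ is uniquely optimal if and only if all these inequalities are strict.

For a vector $w$, let $\operatorname{supp}w=\{j:w_j\ne0\}$. For a set $F$, let $\operatorname{supp}F$ be the set of coordinates that are not constant on $F$. If $F$ is a face with vertex $x$, its edges at $x$ span its affine hull. Every $j\in\operatorname{supp}F$ therefore lies in the support of one of these edges.

The true objective $\theta\in\mathbb R^M$ is fixed. The $i$th measurement of coefficient $j$ returns $Y_{j,i}\sim\mathcal N(\theta_j,\lambda_j)$, where $\lambda_j>0$ is known and the $Y_{j,i}$ are independent. We write $\mathbb P$ for their law and $\mathcal F^n$ for the history of the first $n$ measurements. Let $j^n$ be the coefficient chosen at time $n$, let $m_j^n$ be the number of measurements of $j$ among the first $n$, and put
$$p_j^n=1+m_j^n.$$

The prior is $\mathcal N(c^0,\Sigma^0)$ with $\Sigma^0$ positive definite, and $Q=(\Sigma^0)^{-1}$. The posterior at time $n$ is $\mathcal N(c^n,\Sigma^n)$, where $\Sigma^n=(Q+\operatorname{diag}(m_j^n/\lambda_j))^{-1}$. If $j=j^n$ and the observation is $\hat c^{n+1}$, then

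$$c^{n+1}=c^n+\frac{\hat c^{n+1}-c_j^n}{\lambda_j+\Sigma^n_{jj}}\,\Sigma^ne_j.\tag{2.1}$$

For any $u\in\mathbb R^M$, we also have the closed form

$$c^n-u=\Sigma^nS^n(u),\tag{2.2}$$

where $S^n(u)$ has entries $S_j(m_j^n;u)$, and
$$S_j(m;u)=[Q(c^0-u)]_j+\frac1{\lambda_j}\sum_{i=1}^m(Y_{j,i}-u_j).$$

Let $x^n$ be an optimal vertex for $c^n$. Ties, here and in the choice of measurements, are broken by any fixed measurable rule. We study
$$\mathrm{err}_N=\mathbb P\big(\theta^Tx^N<V(\theta)\big).$$
Since there are finitely many vertices, the expected opportunity cost is within constant factors of $\mathrm{err}_N$.

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mathcal A,\theta,c^0,\Sigma^0$, and $\lambda$. Correlations are handled through the norm
$$\|w\|_n=\max_j|w_j|/p_j^n,$$
which is nonincreasing in $n$.

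**Lemma 2.1.** *For all $n$, $j$, and $w\in\mathbb R^M$,*
$$\kappa\|w\|_n\le\|\Sigma^nw\|_\infty\le C\|w\|_n,\qquad p_j^n\,|(\Sigma^nw)_j|\le C(|w_j|+\|w\|_n).$$

*Proof.* Let $y=\Sigma^nw$, so that $w_j=(Qy)_j+m_j^ny_j/\lambda_j$. Dividing by $p_j^n$ gives $\|w\|_n\le C\|y\|_\infty$. Because $0\prec\Sigma^n\preceq\Sigma^0$, the matrix
$$\Sigma^n\operatorname{diag}(p_j^n)=\Sigma^n+(I-\Sigma^nQ)\operatorname{diag}(\lambda_j)$$
is uniformly bounded. Applying it to the vector $(w_j/p_j^n)_j$ gives $\|y\|_\infty\le C\|w\|_n$. The last inequality follows from $p_j^ny_j=y_j+\lambda_j(w_j-(Qy)_j)$. □

For $T\ge1$, let $\mathcal G_T$ be the event that $|\sum_{i\le m}(Y_{j,i}-\theta_j)|\le\sqrt{Tm}$ for all $j$ and all $m\le N$.

**Proposition 2.2.** *We have $\mathbb P(\mathcal G_T)\ge1-2MNe^{-\kappa T}$. On $\mathcal G_T$, under any policy,*

$$|c_j^n-\theta_j|\le C\sqrt{T/p_j^n}\qquad\text{for all }j\text{ and }n\le N.\tag{2.3}$$

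*If $\mathcal G_T$ holds and $x^N$ is suboptimal, then $p_j^N\le CT$ for some $j\in\operatorname{supp}\mathcal A$.*

*Proof.* The first claim is a union bound over Gaussian tails. On $\mathcal G_T$ we have $|S_j^n(\theta)|\le C\sqrt{Tp_j^n}$ and $\|S^n(\theta)\|_n\le C\sqrt T$, so (2.3) follows from (2.2) and Lemma 2.1. Finally, if $x^N$ is suboptimal, then $|c_j^N-\theta_j|\ge\kappa$ for some $j\in\operatorname{supp}\mathcal A$. □

Taking $T$ to be a small multiple of $N$ shows that equal allocation has $\mathrm{err}_N\le e^{-\kappa N}$ for large $N$.

## 3. The knowledge gradient policy

Let $Z$ be an independent standard normal variable. The KG policy of [15] measures a coefficient $j^n$ that maximizes
$$\nu_j^n=\mathbb E_Z\,V(c^n+Z\Delta_j^n)-V(c^n),\qquad\Delta_j^n=\frac{\Sigma^ne_j}{\sqrt{\lambda_j+\Sigma_{jj}^n}}.$$
This policy is used from now on. The results of this section hold on every sample path.

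### 3.1. Reduction to edges

Put $\sigma_j^n(w)=|w^T\Delta_j^n|$. The denominator of $\Delta_j^n$ is bounded above and below, so Lemma 2.1 gives

$$\kappa\|w\|_n\le\max_k\sigma_k^n(w)\le C\|w\|_n,\qquad\sigma_j^n(w)\le C\,\frac{|w_j|+\|w\|_n}{p_j^n}.\tag{3.1}$$

For $g,\sigma\ge0$, let $\psi(g,\sigma)=\mathbb E(\sigma Z-g)^+$. This function decreases in $g$, increases in $\sigma$, and is positive when $\sigma>0$. It satisfies $\psi(g,\sigma)\le\sigma$, and $\psi(g,t\sigma)\le t\,\psi(g,\sigma)$ for $0\le t\le1$.

**Lemma 3.1.** *For all $n$ and $j$,*
$$\max_{w\in W(x^n)}\psi\big(w^Tc^n,\sigma_j^n(w)\big)\le\nu_j^n\le C\max_{w\in W(x^n)}\psi\big(w^Tc^n,\sigma_j^n(w)\big).$$

*Proof.* For vertices $x$ and $y$, the vector $x-y$ is a nonnegative combination of $W(x)$. There are finitely many such pairs, so for all $u$,
$$\max_{w\in W(x)}(-u^Tw)^+\le V(u)-u^Tx\le C\sum_{w\in W(x)}(-u^Tw)^+.$$
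Set $x=x^n$ and $u=c^n+Z\Delta_j^n$, and take expectations over $Z$. □

### 3.2. The edge behind a measurement

Define the *level* at time $n$ by
$$\ell^n=\min_{w\in W(x^n)}\frac{w^Tc^n}{\|w\|_n}.$$
It measures the distance to a change of optimal solution, in units of a single update.

**Proposition 3.2.** *Let $j=j^n$. There is an $\mathcal F^n$-measurable $w\in W(x^n)$, called the witness at time $n$, with the following properties.*

(a) *$\kappa\|w\|_n\le\sigma_j^n(w)\le C/p_j^n$. In particular, $p_i^n\ge\kappa p_j^n$ for all $i\in\operatorname{supp}w$.*

(b) *If $w_j=0$, then $p_j^n\le C$.*

(c) *$0\le w^Tc^n\le C\|w\|_n\Big(\ell^n+\sqrt{1+\log((n+1)/p_j^n)}\Big)$.*

*Proof.* Let $w$ attain the maximum in Lemma 3.1 for $j$. Since $\nu_j^n\ge\nu_k^n$,

$$\psi\big(w^Tc^n,\sigma_j^n(w)\big)\ge\kappa\,\psi\big(v^Tc^n,\sigma_k^n(v)\big)\quad\text{for all }k\text{ and }v\in W(x^n).\tag{3.2}$$

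Take $v=w$, and let $k$ maximize $\sigma_k^n(w)$. The scaling inequality for $\psi$ gives $\sigma_j^n(w)\ge\kappa\sigma_k^n(w)$. By (3.1),
$$\kappa\|w\|_n\le\sigma_j^n(w)\le C(|w_j|+\|w\|_n)/p_j^n.$$
This proves (a) and (b), because $W$ is finite.

For (c), let $v$ attain $\ell^n$ and let $k$ maximize $\sigma_k^n(v)$. Write
$$\sigma=\sigma_j^n(w),\qquad\sigma'=\sigma_k^n(v),\qquad z=w^Tc^n/\sigma,\qquad z'=v^Tc^n/\sigma'.$$
Then $z'\le C\ell^n$, $\sigma'\ge\kappa/(n+1)$, and $\sigma\le C/p_j^n$. With $\phi$ the standard normal density,
$$\psi(z\sigma,\sigma)=\sigma\phi(z)\int_0^\infty te^{-zt-t^2/2}\,dt,$$
and the integral decreases in $z$. If $z\ge z'$, then (3.2) gives $\sigma\phi(z)\ge\kappa\sigma'\phi(z')$. In either case,
$$z^2\le(z')^2+C+2\log((n+1)/p_j^n).$$
Since $w^Tc^n=z\sigma\le Cz\|w\|_n$, part (c) follows. □

**Lemma 3.3.** (a) *If $v\in W(x^n)$ and $i\in\operatorname{supp}v$, then $\ell^n\le Cp_i^n\,v^Tc^n$.*

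(b) *If $u$ has more than one maximizer on $\mathcal A$, then $\ell^n\le\sum_ip_i^n|c_i^n-u_i|$.*

*Proof.* Part (a) follows from $\|v\|_n\ge|v_i|/p_i^n$. In (b), some $v\in W(x^n)$ has $u^Tv\le0$. Therefore
$$\ell^n\|v\|_n\le v^T(c^n-u)\le\|v\|_n\sum_ip_i^n|c_i^n-u_i|.\qquad\square$$

## 4. Rates of convergence

Section 4.1 defines the geometric quantity that governs the rate. Section 4.2 states the main theorem and proves its upper and lower bounds in turn.

### 4.1. Preliminaries

Let $F$ be a face of $\mathcal A$, and let $x$ be any point of $F$. Freezing the variables that are constant on $F$ gives the *slice*
$$\mathcal A[F]=\{y\in\mathcal A:y_j=x_j\text{ for all }j\notin\operatorname{supp}F\}.$$
The slice contains $F$, but need not be a face. Let $O(F)$ be the set of maximizers of $\theta$ over $\mathcal A[F]$. We call $F$ *locally optimal* if $F\subseteq O(F)$. In that case, let $F^+$ be the smallest face of $\mathcal A$ containing $O(F)$.

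**Definition 4.1.** The *chain* of an edge $E$ starts at $F_0=E$, and continues with $F_{s+1}=F_s^+$ as long as $F_s$ is locally optimal. The *depth of $E$* is the first $s$ for which $F_s$ is not locally optimal, or $\infty$ if there is none. The *depth of $(\mathcal A,\theta)$* is the largest depth of an edge.

The faces of a chain increase, and so do their supports $H_s=\operatorname{supp}F_s$. An edge of positive depth has tied endpoints, so the depth is zero for almost every $\theta$.

We use two classical facts.

- *Strict complementarity* [7]. If $\max\{\theta^Ty:Ay\le b\}$ is attained, then there are an optimal $z$ and a vector $\pi\ge0$ with $A^T\pi=\theta$, such that $\pi_i>0$ exactly when $(Az)_i=b_i$.
- *Hoffman's bound* [9]. If $\mathcal K=\{u:Au\le b\}$ is nonempty, then $\operatorname{dist}(c,\mathcal K)\le C_A\|(Ac-b)^+\|$ for all $c$, where $C_A$ depends only on $A$.

**Lemma 4.2.** *Let $E$ be an edge on which $\theta$ is constant, let $x$ be an endpoint of $E$, and let $F_s$ belong to the chain of $E$. Put*
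$$\mathcal K_s=\{u\in\mathcal C(x):u_j=\theta_j\text{ for all }j\in H_s\}.$$

(a) *If $F_s$ is locally optimal, then every $u\in\mathcal K_s$ is constant on $F_{s+1}$, and some $u\in\mathcal K_s$ has optimal set exactly $F_{s+1}$.*

(b) *If $F_s$ is not locally optimal, then $\mathcal K_s$ is empty.*

*Proof.* If $u$ agrees with $\theta$ on $H_s$, the two objectives differ by a constant on $\mathcal A[F_s]$. So if $u\in\mathcal K_s$, then $x\in O(F_s)$, and every point of $O(F_s)$ maximizes $u$ over $\mathcal A$.

(a) The optimal set of any $u\in\mathcal K_s$ is a face containing $O(F_s)$, so it contains $F_{s+1}$. Now write $\mathcal A=\{y:Ay\le b\}$, and apply strict complementarity to the LP over $\mathcal A[F_s]$. This gives $z\in O(F_s)$ and $\pi\ge0$ such that $u=A^T\pi$ agrees with $\theta$ on $H_s$, and $\pi_i>0$ exactly when $(Az)_i=b_i$. The optimal set of $u$ is then the smallest face containing $z$, which lies in $F_{s+1}$. Since $u^Tx=u^Tz$, we have $u\in\mathcal K_s$. Its optimal set therefore equals $F_{s+1}$.

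(b) The relative interior of $F_s$ contains a point $z$ with $\theta^Tz=\theta^Tx$. For $s=0$ this holds by hypothesis. For $s\ge1$ it holds because the convex set $O(F_{s-1})$ contains $x$ and lies in no proper face of $F_s$. If $\mathcal K_s$ were nonempty, then $x$, and hence $z$, would belong to $O(F_s)$. A linear function maximized at a relative interior point of $F_s$ is constant on $F_s$, so $F_s$ would be locally optimal. □

### 4.2. Main result

Define
$$\alpha_r=\frac1{3-2^{1-r}}\quad(r=0,1,2,\dots),\qquad\alpha_\infty=\frac13.$$

**Theorem 4.3.** *Let $\mathcal A$ be a polytope with at least two vertices, let $\Sigma^0$ be positive definite, and let all $\lambda_j>0$. Under the KG policy, the following hold for all sufficiently large $N$, with constants that may depend on the instance.*

1. *For any $\theta$, we have $\mathrm{err}_N\le\exp(-\kappa N^{1/3})$.*
2. *If $\theta$ has a unique maximizer on $\mathcal A$, and $(\mathcal A,\theta)$ has depth $r$, then*
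$$\exp(-CN^{\alpha_r})\le\mathrm{err}_N\le\exp(-\kappa N^{\alpha_r}).$$

**Upper bounds.** Call a time $n<N$ *heavy* if $p^n_{j^n}\ge N/(2M)$. Each coefficient is measured at fewer than $N/(2M)$ times that are not heavy, so at least $N/2$ times are heavy. For large $N$, Proposition 3.2(b) shows that the witness $w$ at a heavy time has $w_{j^n}\ne0$. Parts (a) and (c) then give a constant $C_1$ such that

$$\|w\|_n\le\frac{C_1}N,\qquad\sigma_{j^n}^n(w)\ge\frac\kappa N,\qquad0\le w^Tc^n\le\frac{C(\ell^n+1)}N.\tag{4.1}$$

We first show that the level is unlikely to be small at all heavy times.

**Proposition 4.4.** *There is a constant $a\in(0,1)$ with the following property. If $N$ is large and $N^{1/4}\le T\le a^2N$, then with probability at least $1-e^{-\kappa T}$, the event $\mathcal G_T$ holds and some heavy time $\tau$ satisfies*

$$\ell^\tau\ge a\sqrt{N/T}.\tag{4.2}$$

*Proof.* The constants in this proof do not depend on $a$. Suppose that (4.2) fails at every heavy time. Since $a\sqrt{N/T}\ge1$, (4.1) shows that the witness at each heavy time satisfies
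$$|Nw^Tc^n|\le R:=C_2\,a\sqrt{N/T}$$
for a constant $C_2\ge1$. Moreover, some $w\in W$ is the witness at $N/(2|W|)$ or more heavy times. We bound the number of such times for each fixed $w$.

Let $X_n=Nw^Tc^n$, and let $n_0$ be the first time at which $\|w\|_n\le C_1/N$. Every heavy time with witness $w$ is at least $n_0$. By (2.1), with $j=j^n$,
$$X_{n+1}=X_n+\gamma_n\sqrt{\lambda_j}\,\xi_{n+1}+\gamma_n(\theta_j-c_j^n),\qquad\gamma_n=\frac{N(\Sigma^nw)_j}{\lambda_j+\Sigma_{jj}^n},$$
where $\xi_{n+1}$ is standard normal given $\mathcal F^n$. Lemma 2.1 gives $|\gamma_n|\le C$ for $n\ge n_0$. At heavy times with witness $w$, (4.1) gives $|\gamma_n|\ge\kappa$.

Let $g(y)=\sqrt{R^2+y^2}$, which is convex and 1-Lipschitz. For $n\ge n_0$, write
$$g\big(X_n+\gamma_n\sqrt{\lambda_j}\,\xi_{n+1}\big)-g(X_n)=U_n+D_{n+1},$$
where $U_n$ is the conditional mean of the left-hand side given $\mathcal F^n$. Set $D_{n+1}=0$ for $n<n_0$.

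Convexity gives $U_n\ge0$. Suppose that $n$ is heavy with witness $w$ and that $|X_n|\le R$. Since $R\ge1$, we have $g''\ge\kappa/R$ on $[-R-C,R+C]$. Symmetrizing in $\xi_{n+1}$ and restricting to $|\xi_{n+1}|\le1$ gives

$$U_n\ge\kappa/R.\tag{4.3}$$

Given $\mathcal F^n$, the variable $D_{n+1}$ is a centered $C$-Lipschitz function of a standard normal variable. Gaussian concentration gives $\mathbb E(e^{tD_{n+1}}\mid\mathcal F^n)\le e^{Ct^2}$ for all $t$. Thus, except with probability $e^{-\kappa T}$,

$$\sum_{n<N}D_{n+1}\ge-\sqrt{TN}.\tag{4.4}$$

Suppose that $\mathcal G_T$ and (4.4) hold and that $n_0<N$. By (2.3), the total drift satisfies
$$\sum_{n=n_0}^{N-1}|\gamma_n|\,|\theta_{j^n}-c_{j^n}^n|\le C\sum_{j=1}^M\sum_{p=1}^{N}\sqrt{T/p}\le C\sqrt{TN}.$$
Also, $p_i^{n_0}\ge\kappa N$ for $i\in\operatorname{supp}w$, so (2.3) gives $|X_N-X_{n_0}|\le C\sqrt{TN}$. Summing the increments of $g(X_n)$, we obtain
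$$\sum_{n=n_0}^{N-1}U_n\le C\sqrt{TN}.$$

By (4.3), the number of heavy times with witness $w$ and $|X_n|\le R$ is at most $CR\sqrt{TN}=CC_2aN$. For small $a$, this is less than $N/(2|W|)$. A union bound over $w\in W$, together with Proposition 2.2, completes the proof. □

*Proof of the upper bounds in Theorem 4.3.* Let $T=\varepsilon N^\alpha$, where $\alpha$ is the claimed exponent and $\varepsilon\le a^2$ is a small constant. The constants in the deductions below do not depend on $\varepsilon$. Suppose that the event in Proposition 4.4 occurs and that $x^N$ is suboptimal. It suffices to derive a contradiction. Write $x=x^\tau$ and $p_j=p_j^\tau$.

Let $k$ minimize $p_k$ over $\operatorname{supp}\mathcal A$. Proposition 2.2 gives $p_k\le CT$. Choose $v\in W(x)$ with $v_k\ne0$. By (2.3), $v^Tc^\tau\le C(1+\sqrt{T/p_k})$, so Lemma 3.3(a) gives

$$\ell^\tau\le C\big(p_k+\sqrt{Tp_k}\big)\le CT.\tag{4.5}$$

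When $\alpha=1/3$, this contradicts (4.2) for small $\varepsilon$. That proves part 1, and the upper bound in part 2 for $r=\infty$.

Now let $r<\infty$ and $\alpha=\alpha_r$. Let $w$ be the witness at time $\tau$, and let $E$ be the corresponding edge at $x$. By (4.1), $p_j\ge\kappa N$ for all $j\in\operatorname{supp}E$.

If $\theta^Tw\ne0$, then (2.3) gives $|w^Tc^\tau|\ge|\theta^Tw|-C\sqrt\varepsilon\ge\kappa$. By (4.1), $\ell^\tau\ge\kappa N$. This contradicts (4.5) for small $\varepsilon$.

We may therefore assume that $\theta$ is constant on $E$. Let $F_0,\dots,F_d$ be the chain of $E$, where $d\le r$. Define
$$q_s=NT^{\,2^{1-s}-2},\qquad\text{so that}\qquad q_0=N,\quad q_{s+1}=\sqrt{N/T}\,\sqrt{q_s/T}.$$
We claim that

$$p_j\ge\kappa q_s\qquad\text{for all }j\in H_s,\quad0\le s\le d.\tag{4.6}$$

The case $s=0$ was just noted. Assume (4.6) for some $s<d$. We have $c^\tau\in\mathcal C(x)$, and (2.3) gives $|c_j^\tau-\theta_j|\le C\sqrt{T/q_s}$ on $H_s$. The polyhedron $\mathcal K_s$ is nonempty by Lemma 4.2(a). Hoffman's bound therefore gives $u\in\mathcal K_s$ with $\|c^\tau-u\|\le C\sqrt{T/q_s}$.

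Since $u$ is constant on $F_{s+1}$, every $v\in W(x)$ along an edge of $F_{s+1}$ satisfies $v^Tc^\tau\le C\sqrt{T/q_s}$. Each $j\in H_{s+1}$ is in the support of such a $v$. Lemma 3.3(a) and (4.2) now give
$$p_j\ge\kappa\,\ell^\tau\sqrt{q_s/T}\ge\kappa q_{s+1}.$$
This proves (4.6). The constants are uniform because there are finitely many edges.

By Lemma 4.2(b), $\mathcal K_d$ is empty. Thus $(\theta_j)_{j\in H_d}$ lies outside the projection of $\mathcal C(x)$ onto the coordinates $H_d$. This projection is polyhedral, hence closed, so $|c_j^\tau-\theta_j|\ge\kappa$ for some $j\in H_d$. By (2.3) and (4.6),
$$\kappa\le\frac T{q_d}\le\frac T{q_r}=\frac{T^{\,3-2^{1-r}}}N=\varepsilon^{1/\alpha_r}.$$
This is false for small $\varepsilon$. □

**Lower bounds.** We make the observations imitate a false objective $u$ with multiple optima. This requires a confinement estimate, which is proved in the appendix.

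**Lemma 4.5.** *Let $(B_m)$ be a centered Gaussian random walk with $B_0=0$, and let $0<\varepsilon\le1$. There is a constant $C$, depending only on $\varepsilon$ and the step variance, such that for all $L\ge1$ and $N\ge1$,*
$$\Pr\big(|B_m|\le\min\{L,\varepsilon m/L\}\text{ for }1\le m\le N\big)\ge e^{-C(L+N/L^2)}.$$

Define
$$\delta_j(u)=\min\{|u^Tw|:w\in W,\ w_j\ne0\},$$
with the conventions $\min\emptyset=\infty$ and $L/0=\infty$. The next proof shows that the imitation needs to be maintained for only about $L/\delta_j(u)$ observations of coefficient $j$.

**Proposition 4.6.** *Fix $\beta\ge1$, let $N$ be large, and let $L\ge\log N$. Suppose that $\|u\|_\infty\le\beta$, that the optimal set $F$ of $u$ has positive dimension, and that $V(u)-u^Ty\ge1/(\beta L)$ for every vertex $y\notin F$. Then*

$$-\log\mathbb P(x^N\in F)\le C\Big(L+\frac N{L^2}+\sum_j(u_j-\theta_j)^2\min\Big\{N,\frac L{\delta_j(u)}\Big\}\Big).\tag{4.7}$$

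*The constant $C$ and the threshold on $N$ may depend on $\beta$, but not on $u$ or $L$.*

*Proof.* First change the entries $u_j$ with $j\notin\operatorname{supp}\mathcal A$, if there are any, so that $[Q(c^0-u)]_j=0$ for all such $j$. This is possible because principal submatrices of $Q$ are invertible. It keeps $u$ bounded, and it changes neither $F$, the optimality gaps, nor the right-hand side of (4.7).

Let $K\ge1$ and $\varepsilon\le1$ be constants to be chosen, and put
$$\bar m_j=\min\{N,\lceil K+KL/\delta_j(u)\rceil\}.$$
Let $\mathcal E$ be the event that
$$|S_j(m;u)|\le\min\{L,\varepsilon m/L\}\qquad\text{for all }j\text{ and }1\le m\le\bar m_j.$$
Steps 1–3 show that $x^N\in F$ on $\mathcal E$. Their constants do not depend on $K$ or $\varepsilon$.

*Step 1: on $\mathcal E$, we have $m_j^n\le\bar m_j$ for all $j$ and $n\le N$.* Suppose that this holds at time $n<N$. Then $|S_i^n(u)|\le C\min\{L,p_i^n\}$ for all $i$. By (2.2) and Lemma 2.1,

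$$\|c^n\|_\infty\le C,\qquad p_i^n|c_i^n-u_i|\le CL.\tag{4.8}$$

Lemma 3.3(b) gives $\ell^n\le CL$. Let $j=j^n$, with witness $w$. By Proposition 3.2(a),(c) and (4.8),
$$|u^Tw|\le w^Tc^n+|w^T(c^n-u)|\le CL\|w\|_n\le CL/p_j^n.$$
If $w_j\ne0$, this gives $p_j^n\le CL/\delta_j(u)$. Otherwise $p_j^n\le C$ by Proposition 3.2(b). For a sufficiently large $K$, we conclude that $m_j^{n+1}=p_j^n\le\bar m_j$, which completes the induction.

*Step 2: on $\mathcal E$, every $k\in\operatorname{supp}\mathcal A$ is measured.* Suppose that $m_k^N=0$. At each time $n<N$, some $v\in W(x^n)$ has $v_k\ne0$, and hence $\|v\|_n\ge\kappa$. By (3.1), (4.8), and Lemma 3.1, we have $\max_i\nu_i^n\ge\kappa$. On the other hand, (3.1) and Lemma 3.1 give $\nu_j^n\le C/p_j^n$ for every $j$. Thus $p_{j^n}^n\le C$ for all $n<N$, which is impossible for large $N$.

*Step 3: on $\mathcal E$, we have $x^N\in F$.* By Step 2 and the initial adjustment of $u$, any unmeasured coefficient has $S_j^N(u)=0$. Together with Step 1, this gives $\|S^N(u)\|_N\le\varepsilon/L$, and so $\|c^N-u\|_\infty\le C\varepsilon/L$. For small $\varepsilon$, no vertex outside $F$ can be optimal for $c^N$.

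*Step 4: the probability of $\mathcal E$.* Define a new law $\mathbb P'$ for the variables $Y_{j,i}$ with $i\le\bar m_j$ by changing only their means. The mean of $Y_{j,1}$ becomes $u_j-\lambda_j[Q(c^0-u)]_j$, and the other means become $u_j$. Under $\mathbb P'$, the sequences $S_j(m;u)$, $1\le m\le\bar m_j$, are independent centered Gaussian random walks. Lemma 4.5 gives $\mathbb P'(\mathcal E)\ge e^{-C(L+N/L^2)}$.

The likelihood ratio is $d\mathbb P/d\mathbb P'=e^{\Lambda-I}$, where $\Lambda$ is linear in the observations centered under $\mathbb P'$, and $I$ is a constant satisfying
$$I\le C\Big(1+\sum_j\bar m_j(u_j-\theta_j)^2\Big).$$
The event $\mathcal E$ is invariant under changing the sign of all centered observations. Therefore
$$\mathbb P(\mathcal E)=e^{-I}\,\mathbb E'(1_{\mathcal E}\cosh\Lambda)\ge e^{-I}\,\mathbb P'(\mathcal E),$$
which gives (4.7). □

*Proof of the lower bound in Theorem 4.3.* First let $r=0$. Choose a vertex $y$ that is suboptimal for $\theta$, and an objective $\theta'$ for which $y$ is uniquely optimal. By part 1 of the theorem, $\mathbb P_{\theta'}(x^N=y)\ge1/2$ for large $N$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of $(Y_{j,i})_{i\le N}$, gives
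$$\frac14\le\mathbb P(x^N=y)\exp\Big(N\sum_j\frac{(\theta_j-\theta_j')^2}{\lambda_j}\Big),$$
as required.

Now let $r\ge1$, and take an edge $E$ of depth $r$ with chain $(F_s)$. The objective $\theta$ is constant on any locally optimal face. Since its maximizer is unique, a locally optimal face of positive dimension contains only suboptimal points.

Put $H_{-1}=\emptyset$. For each face $F_s$ of the chain, there is a vector $u^s$ such that

(i) the optimal set of $u^s$ is $F_s$;

(ii) $u_j^s=\theta_j$ for all $j\in H_{s-1}$;

(iii) $w^Tu^s\ne0$ for every $w\in W$ with $\operatorname{supp}w\not\subseteq H_s$.

Indeed, a vector satisfying (i) and (ii) exists for $s=0$ because $E$ is a face, and for $s\ge1$ by Lemma 4.2(a). A small perturbation of the entries outside $H_s$ preserves both properties, and a generic such perturbation ensures (iii).

If $r=\infty$, then $F_s=F_{s+1}=F$ for some $s$. Take $u=u^{s+1}$ and $L=N^{1/3}$. On $\operatorname{supp}F$ we have $u_j=\theta_j$, and elsewhere $\delta_j(u)\ge\kappa$. Proposition 4.6 gives $\mathrm{err}_N\ge\exp(-CN^{1/3})$.

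Finally, let $1\le r<\infty$. Set
$$T=N^{\alpha_r},\qquad L=T^{\,1-2^{-r}},\qquad\eta_s=T^{\,2^{-r}-2^{-s}}\quad(0\le s\le r).$$
For large $N$ we have $\log N\le L\le T$. Moreover, $\eta_{s-1}/\eta_s\to0$ as $N\to\infty$, and

$$\eta_0=\frac1L,\qquad\eta_r=1,\qquad\frac N{L^2}=N\eta_0^2=T,\qquad\frac{L\eta_s^2}{\eta_{s-1}}=T\quad(1\le s\le r).\tag{4.9}$$

The false objective is
$$u=\frac{\sum_{s=0}^r\eta_su^s}{\sum_{s=0}^r\eta_s}.$$
It is bounded uniformly in $N$. By (i), its optimal set is $E$, and every vertex outside $E$ has gap at least $\kappa\eta_0=\kappa/L$. Thus Proposition 4.6 applies.

For a coordinate $j$, let $s$ be the smallest index in $\{0,\dots,r-1\}$ with $j\in H_s$, or let $s=r$ if there is none. By (ii), $u_j^t=\theta_j$ for all $t>s$, so
$$|u_j-\theta_j|\le C\eta_s.$$
If $s=0$, the $j$th term of the sum in (4.7) is at most $CN\eta_0^2=CT$.

If $s\ge1$, take any $w\in W$ with $w_j\ne0$. By (iii), $w^Tu^{s-1}\ne0$. Let $t\ge s-1$ be the largest index with $w^Tu^t\ne0$. For large $N$, this term dominates $u^Tw$, so $|u^Tw|\ge\kappa\eta_t\ge\kappa\eta_{s-1}$. Hence $\delta_j(u)\ge\kappa\eta_{s-1}$, and the $j$th term is at most $CL\eta_s^2/\eta_{s-1}=CT$.

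The two remaining terms of (4.7) are each at most $T$. We conclude that $\mathrm{err}_N\ge\mathbb P(x^N\in E)\ge e^{-CT}$. □

The definition of the policy entered only in (3.2) and in Step 2 of Proposition 4.6. In both places it suffices that $\nu_{j^n}^n$ be at least a fixed positive fraction of $\max_k\nu_k^n$. Theorem 4.3 therefore also holds when the KG factors are computed only up to a bounded multiplicative error.

## 5. Examples

We first identify a class of LPs in which only the two extreme exponents occur. It includes capacitated network flows with all arc costs uncertain, as well as ranking and selection.

**Corollary 5.1.** *In the setting of Theorem 4.3, suppose that $\mathcal A=\{x:Ax=b,\ 0\le x\le h\}$, where entries of $h$ may be infinite, and that $\theta$ has a unique maximizer. Then $-\log\mathrm{err}_N=\Theta(N^{1/3})$ if two adjacent vertices have the same true value. Otherwise, $-\log\mathrm{err}_N=\Theta(N)$.*

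*Proof.* Every face $F$ is obtained by fixing variables at their bounds, so $\mathcal A[F]=F$. An edge thus has depth $\infty$ if $\theta$ is constant on it, and depth $0$ otherwise. □

The convergence analysis of [15] concerns full-dimensional regions $\{x:Ax\le b,\ x\ge0\}$. In that class, every exponent occurs.

**Theorem 5.2.** *Let $d\ge2$. Among pairs $(\mathcal A,\theta)$ with $\dim\mathcal A=d$ and a unique optimal solution, the possible depths are exactly*
$$0,\ 1,\ \dots,\ \Big\lfloor\frac{d-1}2\Big\rfloor,\ \infty.$$
*Each is attained by an integer objective and a full-dimensional polytope in $\mathbb R^d_+$ with integer vertices.*

*Proof.* We first bound the dimension. Let an edge have finite depth $r$, and let $s<r$.

Suppose that $H_{s+1}=H_s$. Then $F_s$ and $F_{s+1}$ have the same slice. Since $O(F_s)$ meets the relative interior of $F_{s+1}$, we get $F_{s+1}=O(F_s)=O(F_{s+1})$. The chain would then be infinite, a contradiction.

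Thus $H_{s+1}\supsetneq H_s=\operatorname{supp}O(F_s)$, and so $\dim F_{s+1}>\dim O(F_s)$. Also $O(F_s)\ne F_s$, because $F_{s+1}\ne F_s$. Since $F_s$ is the intersection of $\mathcal A$ with the affine hull of $F_s$, it follows that $\dim O(F_s)>\dim F_s$. Each step of the chain therefore adds at least two dimensions, and $d\ge2r+1$.

We next construct a simplex of depth $r$ in $\mathbb R^{2r+1}$. Divide the coordinates into blocks $0,\dots,r$. The last block has one coordinate, and each other block has two. For $0\le i\le2r+1$, put $s(i)=\lfloor i/2\rfloor$ and define $v_i$ by
$$\text{block }t\text{ of }v_i=\begin{cases}(i,-i),&t<s(i),\\(-1)^i\mathbf 1,&t=s(i),\\0,&t>s(i),\end{cases}$$
where $\mathbf 1$ is a vector of ones. Let $\mathcal A=\operatorname{conv}\{v_0,\dots,v_{2r+1}\}$ and $\theta=e_{2r+1}$. The unique optimum is $v_{2r}$. For $r=1$, this is the tetrahedron (1.2).

Block $t$ of $\sum_i\mu_iv_i$ vanishes if and only if

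$$\mu_{2t}=\mu_{2t+1}\qquad\text{and}\qquad\sum_{i\ge2t+2}i\mu_i=0.\tag{5.1}$$

If (5.1) holds for all $t$, downward induction gives $\mu_i=0$ for $i\ge2$, and $\mu_0=\mu_1$. If also $\sum_i\mu_i=0$, then $\mu=0$. Hence the $v_i$ are affinely independent, and $\mathcal A$ is a full-dimensional simplex.

Let $J_s$ be the union of blocks $0,\dots,s$, and let $G_s=\operatorname{conv}\{v_0,\dots,v_{2s+1}\}$. By inspection, the edge $[v_{i'},v_i]$ with $i'<i$ has support exactly $J_{s(i)}$. In particular, $\operatorname{supp}G_s=J_s$.

Let $F$ be a face of $G_s$ with support $J_s$. If $s<r$, then (5.1) for $t>s$, applied to convex combinations, gives
$$\mathcal A[F]=\operatorname{conv}\Big\{v_0,\dots,v_{2s+1},\ \tfrac12(v_{2s+2}+v_{2s+3})\Big\}.$$
The objective vanishes on this set, so $F$ is locally optimal and $F^+=G_{s+1}$. If $s=r$, the slice is all of $\mathcal A$, and $F$ is not locally optimal. It follows that $[v_{i'},v_i]$ has depth $r-s(i)$. The largest depth is $r$, attained by $[v_0,v_1]$.

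For infinite depth, take the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and let $\theta=(0,1)$. The horizontal edge is tied and equals its own slice.

Finally, replacing $(\mathcal A,\theta)$ by $(\mathcal A\times[0,1],(\theta,1))$ raises the dimension by one and preserves the depth. Indeed, the copies of old edges keep their depths, and the new edges have depth zero. An integer translation, which also preserves the depth, moves each example into the nonnegative orthant. □

Theorems 4.3 and 5.2 give the following classification for LPs with a unique optimum.

| Depth $r$ | $0$ | $1$ | $2$ | $3$ | $4$ | $\cdots$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| Order of $-\log\mathrm{err}_N$ | $N$ | $N^{1/2}$ | $N^{2/5}$ | $N^{4/11}$ | $N^{8/23}$ | $\cdots$ | $N^{1/3}$ |
| Smallest dimension | $1$ | $3$ | $5$ | $7$ | $9$ | $\cdots$ | $2$ |

The exponent depends on which coefficients are treated as unknown. If a translate of (1.2) is written in standard form, and the zero coefficients of its slack variables are also declared uncertain, then Corollary 5.1 shows that the exponent drops from $1/2$ to $1/3$.

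## 6. Conclusion

For a fixed true objective with a unique maximizer, we have determined the logarithm of the error probability of the KG policy up to constant factors. The possible orders form an infinite discrete family, and the order for a given LP is read off from a chain of faces of its feasible region. The guarantee of [15] can be strengthened to exponential convergence exactly when the depth is zero. At every positive depth, KG is eventually less reliable than equal allocation.

Our constants depend on the instance, and we have not identified the leading constant in the exponent. When the true LP has several optimal solutions, we have proved only the general bound $\exp(-\kappa N^{1/3})$. In that case the policy can also spend its budget on a tie between optimal vertices, and the exact rate remains open.

## Appendix. Proof of Lemma 4.5

Let $h(m)=\min\{L,\varepsilon m/L\}$, which is nondecreasing. Starting from $t_0=0$, define
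$$h_k=h(t_k+1),\qquad t_{k+1}=t_k+\max\{1,\lfloor h_k^2\rfloor\}.$$
Say that block $k$ *succeeds* if $|B_m|\le h_k$ for $t_k<m\le t_{k+1}$ and $|B_{t_{k+1}}|\le h_k/2$. The event in the lemma holds if every block with $t_k<N$ succeeds.

If the earlier blocks have succeeded, then $|B_{t_k}|\le h_k/2$. We claim that block $k$ then succeeds with conditional probability at least $\kappa\min\{1,h_k\}$, where $\kappa$ depends only on the step variance.

If $h_k<1$, the block is a single step. The increment must fall in a given subinterval of $[-1,1]$ of length $h_k$, and its density there is bounded below.

If $h_k\ge1$, embed the walk in a Brownian motion, and rescale space by $h_k$ and time by $h_k^2$. It suffices that the motion, started in $[-\frac12,\frac12]$, stay in $[-1,1]$ for a given time in $[\frac12,1]$ and end in $[-\frac12,\frac12]$. This probability is bounded below uniformly, which proves the claim.

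It remains to count the blocks.

- At most $L/\varepsilon$ blocks have $h_k<1$. For these blocks,
$$\sum_k\log\frac1{h_k}\le\sum_{1\le m\le L/\varepsilon}\log\frac L{\varepsilon m}\le\frac L\varepsilon.$$
- For $0\le i\le\log_2L$, the blocks with $2^i\le h_k<\min\{2^{i+1},L\}$ have length at least $4^i$, and they start within an interval of length $2^iL/\varepsilon$. There are at most $1+2^{-i}L/\varepsilon$ of them. Summing over $i$ gives at most $CL$ blocks.
- At most $1+2N/L^2$ blocks with $t_k<N$ have $h_k=L$.

Multiplying the conditional probabilities gives the bound $e^{-C(L+N/L^2)}$. □
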